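# Clarke Stationarity Is Intractable for Well-Conditioned Constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for bilevel optimization with a strongly convex, constrained lower level are known to approach Clarke stationary points asymptotically. This paper shows that, under standard hardness assumptions, no algorithm gets there in polynomial time. The result holds for an explicitly given problem with a linear upper-level objective, a quadratic lower-level objective and the constraint $y\ge0$. The upper-level gradient, the coupling matrix and the initial gap are bounded by one, and the lower-level condition number is any fixed $\kappa>1$. We prove that, for a constant $\epsilon>0$, finding a point within distance one of an $\epsilon$-Clarke stationary point is PromiseUEOPL-hard, and finding such a stationary point itself is UEOPL-hard. The proof combines a probabilistically checkable proof whose errors can be removed by descent with a continuous binary search that tolerates lies.

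## 1 Introduction

A bilevel problem with lower-level constraints has the form

$$\min_{x}\ \Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y\{g(x,y):p(x,y)\le0\}.\tag{1}$$

Suppose that the data are smooth and $g$ is strongly convex in $y$. Without constraints, $\Phi$ is smooth, and an $\epsilon$-stationary point is found in $O(\epsilon^{-2})$ iterations in any dimension (Ghadimi and Wang 2018). With constraints, $\Phi$ has kinks where the active set changes.

Existing guarantees for the constrained case are of two kinds. The first is asymptotic. Xu and Zhu (2023) assume convex constraints and the linear independence constraint qualification (LICQ), and give a gradient approximation method whose limit points are Clarke stationary. The second kind gives rates for Goldstein stationarity (Kornowski et al. 2024; Khanduri et al. 2025). That notion averages gradients over a ball, and it does not imply that a stationary point is nearby.

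This leaves a basic question. If the problem is fully known and well conditioned, can one get near an approximate Clarke stationary point efficiently?

**Contributions.** We answer this question negatively.

(i) We prove hardness at constant accuracy, with orthonormal constraint gradients and a condition number arbitrarily close to one (Theorem 3). Unless PromiseUEOPL is tractable, no running time is polynomial in the input length, whatever its dependence on the accuracy and the regularity constants.

(ii) We deduce that the dependence on $1/\delta$ in algorithms for $(\delta,\epsilon)$-Goldstein stationarity cannot be made polylogarithmic (Corollary 1).

(iii) We construct a probabilistically checkable proof (PCP) in which erasing errors is always profitable (Theorem 2). This property converts a local test into an objective without spurious stationary points.

(iv) We give a binary search that is continuous in its answers and tolerates a constant fraction of arbitrary real-valued answers (Proposition 4).

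**Related Works.** Zhang et al. (2020) and Kornowski and Shamir (2022) show that Clarke stationarity and its near version are intractable for Lipschitz functions accessed through a local oracle. These bounds do not apply to algorithms that can read the problem data. Goldstein stationarity needs only $O(\delta^{-1}\epsilon^{-3})$ gradients (Cutkosky, Mehta, and Orabona 2023), which is optimal (Kornowski 2026). Solla and Royset (2026) and Yang, Jiang, and Yue (2026) extend asymptotic stationarity guarantees to wider bilevel classes.

For explicit inputs, Tian and So (2025) and Ye (2026) prove hardness of testing a given point. Ahmadi and Hall (2026) treat critical points of general polynomials. Fearnley et al. (2023, 2024) and Hollender and Zampetakis (2023) prove hardness of finding stationary points of smooth problems. There the accuracy is exponentially small relative to the problem constants, and gradient descent is efficient at constant relative accuracy.

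Several ingredients below come from earlier work.

- A hidden cone of descent appears in Kornowski and Shamir (2022).
- Checkpoints along an exponentially long line are used by Bitansky, Paneth, and Rosen (2015) and Fearnley et al. (2020).
- Theorem 1 adapts a quadratic gate gadget of Fearnley et al. (2024).
- Our PCP uses the arithmetization and composition of Babai et al. (1991), Arora and Safra (1998), and Arora et al. (1998). Amireddy et al. (2025) also use only one composition. PCPs with canonical proofs are studied by Dinur, Goldreich, and Gur (2019) and Paradise (2021). The additional erasure property that we need is in the spirit of expander decoding (Sipser and Spielman 1996).
- Backtracking against errors is due to Feige et al. (1994) and Schulman (1996).

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $d(z,S)$ the distance to a set, and $\bar\partial$ the Clarke subdifferential. We write $z_+=\max\{z,0\}$, $\operatorname{med}$ for the median, $[z]=\operatorname{med}(0,z,1)$, and $\operatorname{avg}$ for a uniform average. For a set $E$ of coordinates, $\mu(E)$ is the fraction of all coordinates that lie in $E$.

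## 2 Problem Statement

Consider the following case of problem (1), with rational data written in binary:

$$\min_{x\in\mathbb R^{d_x}}\Phi(x)=c^\top y^*(x),\qquad y^*(x)=\arg\min_{y\ge0}\ \tfrac12y^\top Qy-y^\top(Bx+b).\tag{2}$$

**Assumption 1.** $I\preceq Q\preceq\kappa I$, $\ \|B\|\le1$, $\ \|c\|\le1$, and $\Phi(0)-\inf\Phi\le1$.

These problems satisfy all the assumptions of Xu and Zhu (2023). The function $\Phi$ is piecewise affine and $1$-Lipschitz, and it attains its minimum.

**Definition 1.** A point $x$ is *$\epsilon$-Clarke stationary* if $d(0,\bar\partial\Phi(x))\le\epsilon$. It is *$(\delta,\epsilon)$-Goldstein stationary* if the convex hull of $\bigcup_{\|x'-x\|\le\delta}\bar\partial\Phi(x')$ contains a vector of norm at most $\epsilon$.

The class UEOPL consists of the search problems reducible to Unique End of Potential Line, and PromiseUEOPL is its violation-free version (Fearnley et al. 2020). The latter contains P-matrix linear complementarity and simple stochastic games. It has no polynomial-time algorithm, even a randomized one, if subexponentially secure indistinguishability obfuscation and injective one-way functions exist (Bitansky, Paneth, and Rosen 2015; Hubáček and Yogev 2020). We reduce from the following form.

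**Definition 2.** A *line instance* has times $0,\dots,N=2^n$ and labels that are bit strings. It consists of a circuit deciding whether a label $v$ is *valid at time $t$*, a circuit $\mathrm{Next}(t,v)$, and a label $v_0$ valid at time $0$. A *violation* is one of the following:

- two distinct labels valid at the same time;
- a label $v$ valid at $s$, and a time $t$ with $|t-s|\le1$, such that $\mathrm{Next}(t,v)$ is not valid at $t$.

The task is to find a label valid at $N$, or a violation.

**Proposition 1.** *This task is UEOPL-hard. On violation-free instances it is PromiseUEOPL-hard.*

All proofs are given in Appendix A.

## 3 Functions Computed by $y^*(x)$

In this section, we describe what a well-conditioned lower level can compute. A *ReLU program* has units

$$u=(Ax+Wu+a)_+,$$

where $W$ is strictly lower triangular. Its outputs are linear functions of $u$. Its *weights* are the entries of $A$ and $W$ and the output coefficients. Such programs compute affine maps, minima, maxima and their compositions.

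**Theorem 1.** *Suppose $\|W\|\le\gamma\le1/8$. For $y=(u,u')$, let*

$$g(x,y)=\tfrac12\|u-u'-Ax-Wu-a\|^2+u^\top u'.$$

*Then $(1-4\gamma)I\preceq\nabla_y^2g\preceq(1+4\gamma)I$ and $\|\nabla^2_{xy}g\|\le2\|A\|$. The $u$-part of the minimizer over $y\ge0$ is the vector of units of the program.*

The bound on $W$ makes signals decay with depth. Deep computation is therefore available from large inputs to small outputs. Call a function *$\eta$-weak* if it is computed by a program whose weights have absolute value at most $\eta$.

**Proposition 2.**

*(i) For a Boolean circuit $C$, a ReLU program of polynomial size computes its Lovász extension $\widehat C(z)=\int_0^1C(\mathbf 1[z>\vartheta])\,d\vartheta$ on the unit cube.*

*(ii) Let $\Psi$ be computed with $m$ units and weights bounded by $\Gamma\ge\eta$. If $r>0$ and $r_i\ge(\Gamma/\eta)^{m+1}r$ for all $i$, then $r\,\Psi(x_1/r_1,x_2/r_2,\dots)$ is $\eta$-weak, with $m$ units.*

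Bounded norms create two obstacles to a reduction. First, a long computation cannot by itself produce a constant slope over a long distance. Second, an $\epsilon$-stationary point can ignore a constant fraction of the terms of the objective. The next section overcomes both.

## 4 The Hard Instance

In this section, we build an instance of (2) from a line instance. We encode labels so that they can be checked locally (Section 4.1) and store them in registers (Section 4.2). We then let the registers search for the last known label (Section 4.3) and derive the hardness theorem (Section 4.4).

### 4.1 Proofs That Are Repaired by Erasure

A *partial assignment* is a vector $\sigma\in\{-1,0,1\}^D$, where $0$ means erased. It *passes* a test if all positions read are assigned and their values are accepted. Let $\operatorname{sat}_t(\sigma)$ be the fraction of the tests for time $t$ that it passes.

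**Theorem 2.** *There are absolute constants $q\in\mathbb N$ and rational $\alpha,\rho\in(0,1/4)$ with the following property. From a line instance one can construct, in polynomial time:*

- *tests $(i_{l1},\dots,i_{lq})\in\{1,\dots,D\}^q$ for $1\le l\le L$, which do not depend on $t$;*
- *a circuit $\operatorname{acc}(t,l,\chi)$ deciding whether test $l$ accepts $\chi\in\{\pm1\}^q$ at time $t$;*
- *circuits for proofs $\pi(t,v)\in\{\pm1\}^D$ and for a decoder $\mathrm{Dec}$.*

*They satisfy the following.*

*(i) For each $k$, the position $i_{lk}$ is uniform when $l$ is uniform.*

*(ii) If $v$ is valid at $t$, then $\operatorname{sat}_t(\pi(t,v))=1$. Moreover, $\mathrm{Dec}$ returns $v$ on every string that differs from $\pi(t,v)$ in at most $2\rho D$ places.*

*(iii) For every $t$ and $\sigma$, one can erase a set $E$ of assigned positions so that the result $\sigma'$ satisfies*

$$\operatorname{sat}_t(\sigma)-\operatorname{sat}_t(\sigma')\le(1-\alpha)\mu(E).\tag{3}$$

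*Here $\sigma'$ is either zero, or a restriction of $\pi(t,v)$ to at least $(1-\rho)D$ positions for some $v$ valid at $t$.*

The factor $1-\alpha$ is the essential point, since (i) alone gives only the factor $q$. Suppose that assigned positions cost $1-\alpha/2$ per unit of mass and passed tests earn $1$. Then (3) says that erasing $E$ is profitable.

### 4.2 Registers

A *register of capacity $r\ge2$* is a vector $X\in\mathbb R^D$ of upper-level variables. It has two kinds of side inputs: *gates* $G_{l\chi}\in[0,r]$ and *hints* $h_i^\pm\in[-1,3]$. With $\theta=1-\alpha/2$ and $K=q+2$, its energy is

$$\varphi(X;G,h)=\theta\operatorname*{avg}_i|X_i|-\operatorname*{avg}_l\psi_l-K\operatorname*{avg}_i\sum_{\varsigma=\pm1}\big(\min\{2+\varsigma X_i,\,h_i^\varsigma\}\big)_+,\tag{4}$$

$$\psi_l=\Big(\max_{\chi}\min\{G_{l\chi},\ \chi_1X_{i_{l1}},\dots,\chi_qX_{i_{lq}}\}\Big)_+.$$

The first term pulls $X$ to zero. The second amplifies a correct proof up to height $r$. The third exerts a force only where $|X_i|\le2$, and it starts the growth.

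**Definition 3.** The register is *set to time $t$* if $G_{l\chi}=r\operatorname{acc}(t,l,\chi)$ for all $l,\chi$. It is *hinted with $\pi$* if $h_i^{\pi_i}=3$ and $h_i^{-\pi_i}=-1$ for all $i$. It *shows $\pi$ at level $s$* if $\pi_iX_i\ge s$ for at least $(1-\rho)D$ indices. It is *at rest* if, for every $e\in\mathbb R^D$,

$$\varphi^\circ(e)\triangleq\limsup_{\substack{(X',G',h')\to(X,G,h)\\ \lambda\downarrow0}}\frac{\varphi(X'+\lambda e;G',h')-\varphi(X';G',h')}{\lambda}\ \ge\ -\epsilon_0\frac{\|e\|}{\sqrt D}.$$

**Proposition 3.** *For a sufficiently small absolute constant $\epsilon_0>0$, every register that is set to time $t$ and at rest has the following properties.*

*(i) For every $s\ge2$, either it shows $\pi(t,v)$ at level $s$ for some $v$ valid at $t$, or $\mu\{i:|X_i|>s\}\le\rho$.*

*(ii) Suppose it is hinted with $\pi(t,v)$, where $v$ is valid at $t$. Then it shows $\pi(t,v)$ at level $r$, or it shows $\pi(t,v')$ at level $1$ for some $v'\ne v$ valid at $t$.*

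Thus a register amplifies a small hint to its full capacity. This supplies the direction of influence that Proposition 2 does not.

### 4.3 Continuous Search with Lies

Registers will answer the question whether a label for a given time is known. A register that is not at rest may give any answer in $[0,1]$. The next query must depend continuously on that answer.

**Proposition 4.** *A ReLU program of size polynomial in $n$ computes queries $\tau_k=\tau_k(a_1,\dots,a_{k-1})\in[0,N]$, for $1\le k\le8n$, from answers $a_k\in[0,1]$, with the following property.*

*Let $\mathcal K\subseteq\{0,\dots,N\}$ contain $0$ but not $N$. Call $a_k$ honest if there is an integer $t$ with $|t-\tau_k|\le1/2$ such that*

$$a_k=1\text{ and }t\in\mathcal K,\qquad\text{or}\qquad a_k=0\text{ and }t-1,\,t\notin\mathcal K.$$

*Then every sequence of answers has at least $n/4$ answers that are not honest.*

The reason is that a search with few lies must reach a time just after an element of $\mathcal K$ and outside $\mathcal K$. At that time no answer is honest.

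### 4.4 The Objective and Its Stationary Points

Let $R$ be a large integer and put $r_k=R^{8n+2-k}$. The *output register* $X_0$ has capacity $r_0$ and is set to time $N$. Query $k$ has two registers $X_{k,0}$ and $X_{k,1}$ of capacity $r_k$, for even and odd times. For $j\in\{0,1\}$, define recursively

$$w_{k,j}=\big[3-4\,d(\tau_k,j+2\mathbb Z)\big],\qquad a_k=\max_{j}\min\Big\{w_{k,j},\ \big[3\operatorname*{avg}_i\,[\,|X_{k,j,i}|/r_k\,]-1\big]\Big\}.\tag{5}$$

Let $\beta_{k,j}\in[0,1]^{n+1}$ be a ReLU function of $\tau_k$ that equals the binary expansion of $t$ whenever $t\equiv j\pmod 2$ and $|t-\tau_k|\le3/4$. Appendix A.6 constructs it. For the output register, let $\beta$ be the expansion of $N$.

Let $H_{i,\varsigma}(t,z)$ be the Boolean function which states that $v=\mathrm{Next}(t,\mathrm{Dec}(z))$ is valid at $t$ and $\pi(t,v)_i=\varsigma$. We identify the bits $0,1$ with $-1,1$. A register with time bits $\beta$ and capacity $r$ receives the side inputs

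$$G_{l\chi}=r\,\widehat{\operatorname{acc}}(\beta,l,\chi),\qquad h_i^\varsigma=4\max_Y\widehat H_{i,\varsigma}\Big(\beta,\ \big[\tfrac12+\tfrac{Y}{2R}\big]\Big)-1.\tag{6}$$

The *source* $Y$ ranges over all registers and the constant vector $R\,\pi(0,v_0)$. Finally, put

$$F(X)=\varphi(X_0)+\frac1{\lceil\sqrt n\,\rceil}\sum_{k,j}\varphi(X_{k,j}),\qquad\Phi_0(x)=\frac{F\big(r_0\lceil\sqrt D\,\rceil x\big)}{r_0},\tag{7}$$

where each energy uses the side inputs (6).

**Proposition 5.** *For each $\gamma\in(0,1/8]$ there is a constant $C$ such that the following hold for a suitable $R$ of polynomial bit length.*

*(i) $\Phi_0=c^\top u$ for a ReLU program, constructible in polynomial time, with $\|W\|\le\gamma$ and $\|A\|,\|c\|\le C$. Also $\Phi_0(0)-\inf\Phi_0\le3$.*

*(ii) Suppose $d(0,\bar\partial\Phi_0(x))<\epsilon_0/32$. Then either $X_0$ shows $\pi(N,v)$ at level $r_0$ for some $v$ valid at $N$, or the line instance has a violation. In the second case, a violation can be computed from a rational $x$ in polynomial time.*

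We can now state the main result.

**Theorem 3.** *For every $\kappa>1$ there is $\epsilon>0$ such that the following hold for problem (2) under Assumption 1.*

*(i) Finding a point within distance $1$ of an $\epsilon$-Clarke stationary point is PromiseUEOPL-hard.*

*(ii) Finding an $\epsilon$-Clarke stationary point is UEOPL-hard.*

*Both reductions are deterministic, many-one and polynomial-time.*

The theorem applies to every stronger target, including limiting stationarity, directional stationarity and local optimality. It also applies to any method whose limit points are Clarke stationary. Unless PromiseUEOPL is tractable, such a method cannot always come within distance one of a limit point in polynomial time.

**Corollary 1.** *For the same $\kappa$ and $\epsilon$, finding a $(\delta,\epsilon)$-Goldstein stationary point is PromiseUEOPL-hard when $\delta$ is part of the input and is written in binary.*

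## 5 Conclusion

Nonnegativity constraints make Clarke stationarity intractable, even at constant accuracy and with nearly perfect conditioning. On the same instances, a Goldstein stationary point of constant radius and accuracy needs only a constant number of gradients. This explains why the known rates concern the weaker notion.

The result is a conditional worst-case statement. The constant $\epsilon$ is small, and the data contain exponentially separated scales. We do not settle the separable case $\kappa=1$, and we do not claim that the problems belong to UEOPL.

# Supplementary Materials

## A Proof and Analysis

### A.1 Proof of Proposition 1

An instance of Unique End of Potential Line has circuits $S,P$ with $P(0)=0\ne S(0)$, and a potential $V$ with values in $\{0,\dots,N-1\}$ and $V(0)=0$. The task is to find an *end*, meaning a string $v$ with $P(S(v))\ne v$, or one of the following violations (Fearnley et al. 2020):

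- (UV1) $v\ne S(v)$, $P(S(v))=v$ and $V(S(v))\le V(v)$;
- (UV2) $S(P(v))\ne v\ne0$;
- (UV3) distinct $v,v'$, neither fixed by $S$, with $V(v)=V(v')$ or $V(v)<V(v')<V(S(v))$.

Declare $v$ valid at $t$ if $V(v)\le t$ and either $v$ is an end or $t<V(S(v))$. A valid label is not fixed by both $S$ and $P$. Let $\mathrm{Next}(t,v)$ be the first of $v,S(v),P(v)$ that is valid at $t$, and $v$ if there is none. Put $v_0=0$. If $0$ is not valid at time $0$, it satisfies (UV1) and the original instance is already solved.

A label valid at $N$ is an end. Two labels valid at the same time include an end or satisfy (UV3). Now suppose that $v$ is valid at $s$ and $\mathrm{Next}(t,v)$ fails.

- If $t=s+1$, then $v$ is not an end and $v'=S(v)$ has potential $t$. Since $v'$ is invalid, it is not an end and $V(S(v'))\le V(v')$. Also $S(v')\ne v'$, because $P(S(v'))=v'\ne v=P(v')$. So $v'$ satisfies (UV1).
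- If $t=s-1$, then $V(v)=s$ and $v\ne0$. Either (UV2) holds, or $v'=P(v)$ has $S(v')=v\ne v'$. In the second case, invalidity of $v'$ gives $V(v')\ge s$, which is (UV1).

This proves UEOPL-hardness.

If the original instance has no violation, $\mathrm{Next}$ therefore never fails. Moreover, applying $P$ repeatedly to a valid label follows edges of $S$ backwards and strictly lowers the potential until it reaches $0$. So every valid label lies on the path from $0$ to its first end. The validity intervals along that path are disjoint, and the line instance has no violation. ∎

### A.2 Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* On the orthant we have $g\ge0$. Equality holds exactly when $u$ and $u'$ are the positive and negative parts of $Ax+Wu+a$. Since $W$ is strictly triangular, the values of the program give the unique such point. Next,

$$y^\top(\nabla_y^2g)y=\|y\|^2-2(u-u')^\top Wu+\|Wu\|^2.$$

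This differs from $\|y\|^2$ by at most $(2\sqrt2\gamma+\gamma^2)\|y\|^2\le4\gamma\|y\|^2$. The mixed term of $g$ is $-((I-W)u-u')^\top Ax$, which gives the remaining bound. ∎

*Proof of Proposition 2.* (i) Sort $0$, $1$ and the coordinates of $z$ using minima and maxima. Consider two consecutive values with midpoint $\vartheta$ and half-gap $s$. Run $C$ on the inputs $z_i-\vartheta$, with AND, OR and NOT replaced by minimum, maximum and negation.

If $s>0$, every wire has the correct sign and magnitude at least $s$. Hence $\operatorname{med}(0,\text{output},s)=s\,C(\mathbf 1[z>\vartheta])$, and this also holds when $s=0$. Twice the sum over all gaps is $\widehat C(z)$.

(ii) Multiply unit $j$ by $r(\Gamma/\eta)^{m+1-j}$ and use positive homogeneity. Every input, internal and output weight is then multiplied by at most $\eta/\Gamma$. ∎

### A.3 Proof of Theorem 2

Notation introduced in this subsection is local. Distances between tables are relative Hamming distances. We use two published tests.

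**Fact 1** (Arora et al. 1998). *There are constants $\beta_0,C_0>0$ such that the following holds when $|\mathbb F|\ge C_0\Delta^3$ and $\beta\le\beta_0$. Let $f:\mathbb F^M\to\mathbb F$, and let $p_{u,u'}$ be univariate polynomials of degree at most $\Delta$. If $\Pr_{u,u',s}[p_{u,u'}(s)\ne f(u+su')]\le\beta$, then $f$ is $2\beta$-close to a polynomial of degree at most $\Delta$.*

**Fact 2** (Alon et al. 2005; Bhattacharyya et al. 2010). *A polynomial $G$ of degree at most $d$ over $\mathbb F_2$ satisfies*

$$\sum_{I\subseteq\{1,\dots,d+1\}}G\Big(z+\sum_{i\in I}h_i\Big)=0\quad\text{for all }z,h_1,\dots,h_{d+1}.\tag{8}$$

*A table that is $\beta$-far from all such polynomials violates a random instance of (8) with probability at least $c_d\beta$, where $c_d>0$ depends only on $d$.*

The positions in a random instance of (8) are uniform and pairwise independent. For fixed $z$, equation (8) expresses $G(z)$ through $2^{d+1}-1$ uniformly distributed positions. We call this *reading $G(z)$ indirectly*, and each such read uses fresh randomness.

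#### Step 1: The algebraic proof

Let $S$ bound the number of wires of the validity circuit, written with NAND gates. We may take $S$ larger than any fixed constant. Put

$$h=\lceil\log S\rceil,\qquad k=\lceil\log S/\log h\rceil,\qquad M=3k,\qquad\Delta=2Mh.$$

Let $\mathbb F$ have characteristic two and size between $C_0\Delta^3$ and $2C_0\Delta^3$. Fix $H\subset\mathbb F$ with $|H|=h$. Then $|\mathbb F|$ is polylogarithmic in $S$, and $|\mathbb F|^M$ is polynomial in $S$.

Index the wires by $H^k$. For fixed $t$, the accepting computations $w$ are exactly the solutions of a system

$$A_1(i,j,l)\,w_iw_j+A_2(i,j,l)\,w_l+A_3(i,j,l)=0,\qquad(i,j,l)\in H^M.$$

A gate $l$ with inputs $i,j$ uses the triple $(i,j,l)$. The triples $(i,i,i)$ make the label bits Boolean, and fix the bits of $t$, the output and the unused indices. All other equations are trivial.

Extend $A_1,A_2,A_3$ to polynomials of individual degree below $h$. Let $I_j$ denote Lagrange interpolation on $H$ in coordinate $j$. For $P=(U,Z_0,\dots,Z_M)$ and $z=(z^1,z^2,z^3)\in\mathbb F^M$, consider the identities

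$$\begin{gathered}U(z)=U(z^1,0,0),\qquad U(z)=I_jU(z),\\ Z_0(z)=A_1(z)U(z^1,0,0)U(z^2,0,0)+A_2(z)U(z^3,0,0)+A_3(z),\\ Z_j(z)=I_jZ_{j-1}(z),\qquad Z_M(z)=0,\end{gathered}\tag{9}$$

where $1\le j\le M$. The first line says that $U$ is the low-degree extension of some $w$. The others determine every $Z_j$ and say that $Z_0$ vanishes on $H^M$.

So the solutions of degree at most $\Delta$ correspond bijectively to the labels $v$ valid at $t$. Denote them by $P_{t,v}$. Any other $P$ of degree at most $\Delta$ satisfies (9) on at most a fraction $3\Delta/|\mathbb F|$ of the points, by the Schwartz–Zippel lemma.

#### Step 2: Blocks and edges

At a given $z$, the identities (9) involve the values of $P$ at $J=Mh+4$ points. Fix distinct $s_1,\dots,s_J\in\mathbb F$, and let $\mathbb F_0$ be their complement. Let $\Gamma_z$ be the curve of degree below $J$ that visits those points at $s_1,\dots,s_J$.

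For every $(z,u,u')\in(\mathbb F^M)^3$, create a *line block* and a *curve block*. Their curves are, respectively,

$$\gamma_b(s)=u+su',\qquad\gamma_b(s)=\Gamma_z(s)+(u+su')\prod_i(s-s_i).$$

Within each family, the points $\gamma_b(s)$ for $s\in\mathbb F_0$ are uniform and pairwise independent.

A *view* is a map $\mathbb F\to\mathbb F^{M+2}$. It is *legal* for a line block if its degree is at most $\Delta$. It is legal for a curve block if its degree is at most $(J+1)\Delta$ and its values at $s_1,\dots,s_J$ satisfy (9) at $z$. The *canonical* views $P_{t,v}\circ\gamma_b$ are legal.

A random *edge* is drawn as follows. Choose a uniform point of $\mathbb F^M$. Then choose independently two uniform pairs $(b,s)$ and $(b',s')$, with $s,s'\in\mathbb F_0$, that are mapped to this point. Two views *agree* on the edge if their values at $s$ and $s'$ coincide.

**Lemma 1.** *The following hold for large $S$.*

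*(a) Distinct views of degree at most $(J+1)\Delta$ coincide on at most $1/20$ of $\mathbb F_0$.*

*(b) For a real function $\phi$ on blocks, $\mathbb E[\phi(b)\phi(b')]\le(\mathbb E\phi)^2+\operatorname{Var}\phi/20$.*

*(c) For each constant $\rho_1>0$ there is a constant $\beta>0$ with the following property. Give legal views to some blocks. Suppose that, with probability at least $1-\beta$, both blocks of an edge have views and these agree. Then, for some valid $v$, all but a fraction $\rho_1$ of the blocks have the view $P_{t,v}\circ\gamma_b$.*

*Proof.* Part (a) follows from $(J+1)\Delta=o(|\mathbb F_0|)$.

For (b), let $(\mathcal Af)(b)=\operatorname{avg}_{s\in\mathbb F_0}f(\gamma_b(s))$. By pairwise independence, $\mathcal A$ preserves means and divides variances by $|\mathbb F_0|$. Its adjoint therefore preserves means and divides variances by at least $|\mathbb F_0|$. The left side of (b) is $\mathbb E(\mathcal A^*\phi)^2$, which gives the bound.

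For (c), let $f(z)$ be the most frequent value that the views give to $z$. A collision probability is at most the largest probability. So a random pair $(b,s)$ agrees with $f$ with probability at least $1-\beta$. The line test of Fact 1 then fails with probability at most $\beta'=2\beta+J/|\mathbb F|$.

For each $\lambda\in\mathbb F^{M+2}$, the function $\lambda\cdot f$ is thus $2\beta'$-close to a polynomial $P_\lambda$ of degree at most $\Delta$. The relation $P_{a\lambda+\lambda'}=aP_\lambda+P_{\lambda'}$ holds on a fraction $1-6\beta'$ of the points, and hence everywhere. So $P_\lambda=\lambda\cdot P$ for a single $P$. Averaging over $\lambda$ shows that $f$ is $4\beta'$-close to $P$.

By (a), all but a fraction $O(\beta')$ of the blocks have the view $P\circ\gamma_b$. Legality of the curve views now gives (9) at most points $z$. Hence $P=P_{t,v}$ for a valid $v$. ∎

#### Step 3: Encoding a view

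Legality of a view is decided by a circuit of size $(\log S)^{O(1)}$, with the values $A_i(z)$ built in. Let $m=\lceil(\log S)^{1/5}\rceil$, and let $d$ be a sufficiently large even absolute constant.

Store the view in a bit array $w$ with $m^{d/2}$ rows and $m^{d/2}$ columns. Use one row for its value at each $s\in\mathbb F$, and further rows for the gate values of the legality circuit. Fill the rest with zeros. The legal views correspond bijectively to the solutions of a quadratic system over $\mathbb F_2$,

$$\sum_{i,j}A_{lij}w_iw_j=a_l,\qquad i,j,l\in\{1,\dots,m\}^d.$$

Regard $w$ and $a$ as $d$-linear forms $W$ and $a$, with arguments in $\mathbb F_2^m$. Regard $A$ as a $d$-linear form with arguments in $\mathbb F_2^{m^3}$. Let $T$ be the unique $d$-linear form with arguments in $\mathbb F_2^{m^5}$ such that

$$T(u_1\otimes u_1'\otimes u_1'',\dots,u_d\otimes u_d'\otimes u_d'')=W(u)W(u')A(u'').\tag{10}$$

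For $z\in\mathbb F_2^m$, put $\Lambda z=\sum_{l,i,j\le m}z_l\,e_i\otimes e_j\otimes e_{(l,i,j)}$. Comparing coefficients shows that the quadratic system is equivalent to

$$T(\Lambda z_1,\dots,\Lambda z_d)=a(z_1,\dots,z_d)\quad\text{for all }z_1,\dots,z_d\in\mathbb F_2^m.\tag{11}$$

The *table* of the view is $G(u,y)=W(u)+T(y)$. It has $2^{d(m+m^5)}=S^{O(1)}$ entries.

Conversely, let $G$ be any polynomial of degree at most $d$, and put $W=G(\cdot,0)$ and $T=G(0,\cdot)$. Then $G$ is the table of a legal view exactly when:

- $G(u,y)=W(u)+T(y)$;
- $W$ and $T$ are additive in each argument;
- (10) and (11) hold.

These are $O(d)$ identities of degree at most $3d$, and each uses at most three values of $G$. A false identity fails at a random point with probability at least $2^{-3d}$.

The *identity test* checks all these identities at random points, using indirect reads. Let $q_1$ be its constant number of queries. The *inner test* runs the identity test with probability $1/(4q_1)$, and otherwise checks a random instance of (8).

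**Lemma 2.** *Let $\mu\in[0,1]$ and $\beta\in(0,1]$. Suppose that $s\le\mu-\mu(1-\mu)/2$, and that $s\le1-\beta$ if $\mu\ge1-\beta/2$. Then $s\le(1-\beta/4)\mu$.*

*Proof.* If $\mu<1-\beta/2$, use the first bound. Otherwise $s\le\mu-\beta/2$. ∎

**Lemma 3.** *For each $\rho_1\in(0,2^{-2d-3}]$ there is $\alpha_1>0$ with the following property. From any partial table one can erase a set $E$ so that the passing probability of the inner test falls by at most $(1-\alpha_1)\mu(E)$. The result is empty, or is a restriction of density at least $1-\rho_1$ of a legal table.*

*Proof.* Suppose first that the partial table is $\rho_1$-close to a legal table, with erased positions counted as differences. Let $E$ be the set of wrongly assigned positions. A passing instance of (8) that meets $E$ must meet it in at least two queries. By pairwise independence, erasing $E$ loses at most

$$2^{2d+1}\mu(E)^2+\tfrac14\mu(E)\le\tfrac12\mu(E),$$

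where the second term accounts for the identity test.

Otherwise erase everything. Let $\mu$ be the density and $s$ the passing probability. Test (8) passes with probability at most $\mu^2$, and the identity test with probability at most $\mu$. Hence $s\le\mu-\mu(1-\mu)/2$.

If $\mu\ge1-\rho_1/2$, any completion is more than $\rho_1/2$ away from every legal table. Put $\rho'=\min\{\rho_1/2,\ 2^{-3d}/(2q_1)\}$. If the completion is $\rho'$-far from degree $d$, Fact 2 applies. If not, it is $\rho'$-close to an illegal polynomial, and the identity test rejects with probability at least $2^{-3d}-q_1\rho'$. In both cases $s\le1-\beta$ for a constant $\beta\in(0,\rho_1]$. Lemma 2 finishes the proof. ∎

#### Step 4: The proof, the tests and the decoder

Let $\pi(t,v)$ list the tables of all canonical views, written in $\pm1$ notation.

Fixing the first $d/2$ arguments of $W$ at basis vectors gives a $(d/2)$-linear form that encodes one row. The *edge test* draws an edge and compares the forms of the two relevant rows at random points, using indirect reads. It repeats the comparison a constant number of times, so that distinct rows pass with probability at most $1/20$. Let $q_2$ be its number of queries.

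The final test runs the edge test with a small constant probability $\omega$. Otherwise it runs the inner test on a uniform block. Pad all tests to a common length $q$ by repeating a query.

Every query is uniform, and no query depends on $t$. There are polynomially many random choices, so the tests can be listed with multiplicity. The proof $\pi(t,v)$ passes all of them.

To decode, take the majority of all indirect reads in each block. This recovers every block with error at most $2^{-d-2}$. If the overall error is at most $2\rho$, all but a fraction $2^{d+3}\rho$ of the blocks are recovered. Plurality over the views then gives a function $O(2^d\rho)$-close to $P_{t,v}$.

Fix $\rho$ so small that, through every point, most lines have error below $1/4$. Reed–Solomon decoding on all lines, followed by a majority vote, recovers $P_{t,v}$ and hence $v$. This proves (i) and (ii).

#### Step 5: The erasure property

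Choose $\rho_1\le\min\{\rho/2,\ 1/20,\ 2^{-2d-3}\}$, and then a rational $\omega\in(0,\alpha_1/(2q_2)]$.

First apply Lemma 3 to every block, erasing total mass $m_1$. This reduces $\operatorname{sat}_t$ by at most

$$(1-\alpha_1)m_1+\omega q_2m_1\le(1-\alpha_1/2)m_1.$$

Each block is now empty, or has a legal view and no wrong bits for that view. Erasing such a block reduces its inner passing probability by at most its density $\mu_b$. We distinguish two cases.

*Case 1: for some valid $v$, all but a fraction $\rho_1$ of the blocks have the canonical view.* Erase the blocks that have a different view. Let $\nu\le\rho_1$ be their fraction. Their mass is $m_2\ge(1-\rho_1)\nu$.

By Lemma 1(b), both blocks of an edge are among them with probability at most $\nu^2+\nu/20$. By Lemma 1(a), an edge joins one of them to a canonical block and passes with probability at most $2\nu(1/20+1/20)$. So the edge test loses at most $0.3\nu\le m_2/2$.

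Hence $\operatorname{sat}_t$ falls by at most $(1-\omega/2)m_2$. What remains is a restriction of $\pi(t,v)$ of density at least $(1-\rho_1)^2\ge1-\rho$.

*Case 2: there is no such $v$.* Erase all the remaining mass $m_2$. Let $s$ be the passing probability of the edge test before this erasure. The test makes independent uniform queries in its two blocks, so Lemma 1(b) gives

$$s\le\mathbb E[\mu_b\mu_{b'}]\le m_2-m_2(1-m_2)/2.$$

By Lemma 1(c), also $s\le1-\beta$ for a constant $\beta>0$. Lemma 2 shows that $\operatorname{sat}_t$ falls by at most $(1-\omega\beta/4)m_2$.

Adding the losses of the two erasures proves (3) for a small constant $\alpha$. ∎

### A.4 Proof of Proposition 3

Each $\psi_l$ is built by minima and maxima from the affine functions $0$, $G_{l\chi}$ and $\pm X_i$. Near a given point, it can select only branches that are active at that point. The bounds below therefore hold throughout a neighborhood of $(X,G,h)$, as Definition 3 requires.

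(i) Let $\sigma_i=\operatorname{sign}X_i$ if $|X_i|>s$, and $\sigma_i=0$ otherwise. Take $E$ and $\sigma'$ from Theorem 2(iii). Let $e=-\sigma$ on $E$ and $e=0$ elsewhere.

Along $e$, the first term of (4) has derivative $-\theta\mu(E)$. The hint term is constant because $s\ge2$.

The function $\psi_l$ decreases at rate at most one. It can decrease only if a coordinate in $E$ attains the minimum in an active branch. That branch is nonnegative, so all its entries exceed $s$. Thus $\sigma$ passes test $l$ and $\sigma'$ does not. By (3),

$$\varphi^\circ(e)\le-\theta\mu(E)+(1-\alpha)\mu(E)=-\tfrac\alpha2\mu(E).$$

Since $\|e\|/\sqrt D=\sqrt{\mu(E)}$, being at rest gives

$$\mu(E)\le4\epsilon_0^2/\alpha^2.\tag{12}$$

If $\sigma'\ne0$, the register shows a valid proof at level $s$. If $\sigma'=0$, then $E=\{i:|X_i|>s\}$, and $\mu(E)\le\rho$ for small $\epsilon_0$.

(ii) Write $\pi=\pi(t,v)$. The hint term of coordinate $i$ is $-K\operatorname{med}(0,2+\pi_iX_i,3)$. As a function of $\pi_iX_i$, it is nonincreasing, has slope $-K$ on $(-2,1)$, and is constant above $1$. The term of the opposite sign vanishes for all nearby hints.

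Shrinking a coordinate with $|X_i|>1$ therefore does not increase the hint term. So the argument for (i) applies with $s=1$ and again gives (12). If the resulting $\sigma'$ comes from a label $v'\ne v$, we are done. Assume from now on that $\sigma'$ is a restriction of $\pi$, possibly zero.

Let $Z=\{i:-1\le\pi_iX_i<1\}$, and take $e=\pi\mathbf 1_Z$. At most a fraction $q\mu(Z)$ of the tests meet $Z$. Hence

$$\varphi^\circ(e)\le(1+q-K)\mu(Z)=-\mu(Z),$$

and so $\mu(Z)\le\epsilon_0^2$. Outside $E\cup Z$ we have $\pi_iX_i\ge1$.

Let $T=\{i\notin E\cup Z:\pi_iX_i<r\}$, and take $e=\pi\mathbf 1_T$. No $\psi_l$ decreases along $e$, and the hint term does not increase. If test $l$ meets $T$ and avoids $E\cup Z$, then $\psi_l$ increases at rate one. By Theorem 2(i), the fraction of such tests is at least $\mu(T)-q\mu(E\cup Z)$. Therefore

$$-\epsilon_0\le\varphi^\circ(e)\le-\tfrac\alpha2\mu(T)+q\mu(E\cup Z).$$

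For small $\epsilon_0$, these bounds give $\mu(E\cup Z\cup T)\le\rho$. The register thus shows $\pi$ at level $r$. ∎

### A.5 Proof of Proposition 4

The state of the search is a point of a binary tree of depth $n$ with edges of length one. We represent it as

$$\xi=(\pm1,\dots,\pm1,s,0,\dots,0)\in[-1,1]^n.$$

The vertices are the integer points, and the search starts at the root $0$. Put

$$\ell=N\sum_i2^{-i}(\xi_i)_+,\qquad u=N-N\sum_i2^{-i}(-\xi_i)_+,\qquad p=\sum_i(-1)^{i+1}|\xi_i|.$$

A vertex represents the dyadic interval from $\ell$ to $u$. The parity $p$ is $0$ at even depths, $1$ at odd depths, and affine on edges. There are $2n$ rounds, each with four queries in two stages.

*Rounding.* Query $N[2-3p]$ and receive $a$. Put $a^{(i)}=a$ for odd $i$ and $a^{(i)}=1-a$ for even $i$. With $g_i(z)=\operatorname{med}([3z-2],a^{(i)},[3z])$, update

$$\xi_i\leftarrow g_i(\xi_i)-g_i(-\xi_i).$$

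For any answer, this fixes vertices and keeps the state on its edge.

An honest answer is $0$ or $1$. It is $0$ if $p\le1/3$, since the query is then $N$. It is $1$ if $p\ge2/3$, since the query is then $0$. Substitution shows that an honest answer moves the state to the endpoint of parity $a$.

*Moving.* For the new state, query $\ell$, $u$ and $(\ell+u)/2$, and receive $a_\ell,a_u,a_m$. Put

$$\zeta=[1-3\min\{p,1-p\}],\qquad o=2\min\{a_\ell,1-a_u\}-1,\qquad\zeta^\pm=\min\{\zeta,(\pm o)_+\}.$$

First replace each $\xi_i$ by $[3\xi_i-1]-[-3\xi_i-1]$. This again fixes vertices and preserves edges, and it produces a vertex whenever $\zeta>0$.

Next write $\operatorname{cl}(z;s)=\operatorname{med}(-s,z,s)$, and set $\xi_0=1$ and $\xi_{n+1}=0$. Update all coordinates simultaneously:

$$\xi_i\leftarrow\operatorname{cl}\big(\xi_i;\ \max\{1-\zeta^-,|\xi_{i+1}|\}\big)+\operatorname{cl}\big(2a_m-1;\ \min\{\zeta^+,|\xi_{i-1}|-|\xi_i|\}\big).$$

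At most one of $\zeta^\pm$ is positive. If both vanish, nothing changes. Otherwise the state starts at a vertex and moves along at most one edge, upward for $\zeta^-$ and downward for $\zeta^+$.

So, for arbitrary answers, the state stays on the tree and moves a distance of at most $2$ per round. All the formulas are ReLU programs.

*Counting.* Call a vertex *good* if $\ell\in\mathcal K$ and $u\notin\mathcal K$, and *bad* otherwise. The root is good. Let $\Psi$ be the number of good vertices minus the number of bad vertices on the path from the root, excluding the root. Extend $\Psi$ affinely to edges. It is $1$-Lipschitz, starts at $0$, and never exceeds $n$.

Consider a round with four honest answers. After rounding, the state is a vertex.

- If the vertex is bad, the state moves to its parent.
- If the vertex is good, then $a_u=0$, so honesty gives $u-1\notin\mathcal K$. The vertex is therefore not a leaf, and the state moves to a good child.

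In both cases the moving stage raises $\Psi$ by one and ends at a vertex. Such a round gains $1$ if it starts at a vertex, and at least $0$ otherwise.

Suppose that $m$ rounds contain a dishonest answer. Each loses at most $2$, and at most $m$ honest rounds start away from a vertex. Hence $n\ge(2n-2m)-2m$, which gives $m\ge n/4$. ∎

### A.6 Proof of Proposition 5

*The time inputs.* To compute $\beta_{k,j}$, set bit $0$ to $j$ and put $z=\tau_k+1-j$. For $i=n,\dots,1$, set bit $i$ to $[4(z-2^i)]$ and subtract $2^i$ times this bit from $z$. If $t\equiv j\pmod 2$ and $|t-\tau_k|\le3/4$, the initial $z$ exceeds the even integer $t-j$ by between $1/4$ and $7/4$. All the bits are then exact.

To compute $d(\tau_k,j+2\mathbb Z)$, start from $z=\tau_k+j$. Apply $z\leftarrow|z-2^i|$ for $i=n,\dots,1$, and return $\min\{z,2-z\}$.

*Proof of (i).* The gates of query $k$ are $r_k$ times a program in the variables $X_{k',j}/r_{k'}$ with $k'<k$, and $r_{k'}\ge Rr_k$. The hints are programs in variables divided by at least $R$. The sizes and weights of these programs do not depend on $R$.

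By Proposition 2, for any inverse-polynomial $\eta$, some $R$ of polynomial bit length makes every side input $\eta$-weak. The number of units does not depend on $\eta$. We can therefore make all the associated weight matrices, and the Lipschitz constants of the side inputs, smaller than any prescribed inverse polynomial.

Each summand of (4) is a fixed piecewise linear function of a constant number of coordinates, side inputs and constants. It is positively homogeneous in these arguments jointly. In terms of $x$, a test summand is

$$\frac{\psi_l(X,G)}{Lr_0}=\frac{\lceil\sqrt L\,\rceil}{L}\ \psi_l\Big(\frac{\lceil\sqrt D\,\rceil}{\lceil\sqrt L\,\rceil}\,x,\ \frac{G}{r_0\lceil\sqrt L\,\rceil}\Big).$$

By Theorem 2(i), for each of the $q$ query slots, the matrix selecting the scaled coordinates has norm at most $2$. The vector of outer coefficients also has norm at most $2$. The other terms of (4) have the same form with $L=D$. Different registers use different coordinates, and the squares of their weights in (7) sum to at most $17$.

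Implement each summand with a constant number of units, and multiply its $j$-th unit by $\lambda^j$ for a small constant $\lambda$. The internal weights of the summands then form a block diagonal matrix of norm at most $\gamma/2$. The input and output norms stay bounded by a constant depending only on $\gamma$. Place the side programs first, and choose $\eta$ so that they add at most $\gamma/2$ to each of $\|W\|$ and $\|A\|$.

Finally, a register of capacity $r$ has energy at least $-r-6K$, and at most $0$ at the origin. For large $R$, this gives $F(0)-\inf F\le3r_0$.

*Proof of (ii).* Fix $x$ and the corresponding $X$. Let $\mathcal T$ contain the times within distance $2$ of $N$ or of some $\tau_k$. Let $\mathcal V$ contain $\mathrm{Dec}(z)$ and $\mathrm{Next}(t,\mathrm{Dec}(z))$ for all $t\in\mathcal T$ and all strings $z=\mathbf 1[Y>\vartheta]$, where $Y$ is a source and $\vartheta\in\mathbb R$.

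Each source gives at most $D+1$ strings, so both sets can be computed in polynomial time from a rational $x$. If they contain a violation, we are done. Assume that they do not, and define

$$\mathcal K=\{t:\text{some source shows }\pi(t,v)\text{ at level }R\text{ for some }v\text{ valid at }t\}.$$

The constant source gives $0\in\mathcal K$. We claim the following for a register of capacity $r$ that is at rest and set to a time $t$ with $|t-\tau_k|\le3/4$ for some $k$, or with $t=N$.

(a) *If $t$ is within distance $1$ of $\mathcal K$, the register shows a valid proof for time $t$ at level $r$. In particular, $t\in\mathcal K$.*

Indeed, some source shows $\pi(s,v)$ at level $R$, with $|s-t|\le1$. All its threshold strings with $|\vartheta|<R$ decode to $v$. Since $\mathcal T$ and $\mathcal V$ contain no violation, $v^*=\mathrm{Next}(t,v)$ is the unique label in $\mathcal V$ that is valid at $t$.

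In (6), this source gives the value $1$ for $\varsigma=\pi(t,v^*)_i$. Every source gives the value $0$ for the opposite sign. So the register is hinted with $\pi(t,v^*)$. The second alternative of Proposition 3(ii) would put another valid label in $\mathcal V$, through the threshold $0$. The first alternative therefore holds.

(b) *If $t\notin\mathcal K$, then $\operatorname{avg}_i[\,|X_i|/r\,]\le1/3$.*

This follows from Proposition 3(i) with $s=R$. Since $r\ge R^2$, the average is at most $\rho+1/R$.

Now suppose that both registers of query $k$ are at rest, and let $t$ be an integer nearest to $\tau_k$. The register of that parity is set to $t$ and has weight $1$ in (5).

- If $t\in\mathcal K$, then (a) gives $a_k=1$.
- If $t\notin\mathcal K$, then (a) also excludes $t-1$ and $t+1$ from $\mathcal K$. The other register has weight zero or is set to one of these times. So (b) gives $a_k=0$.

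In both cases $a_k$ is honest.

Suppose that $X_0$ does not show a valid proof for time $N$ at level $r_0$. By (a), either $X_0$ is not at rest or $N\notin\mathcal K$. In the second case, Proposition 4 shows that at least $\lceil n/4\rceil$ query registers are not at rest.

A register that is not at rest has a direction of norm $\sqrt D$ with $\varphi^\circ<-\epsilon_0$. In the first case, use this direction for $X_0$. In the second, combine $\lceil n/4\rceil$ such directions, each divided by $\lceil\sqrt n\,\rceil$. Either way we obtain $e$ with $\|e\|\le\sqrt D$, for which the weighted sum of the $\varphi^\circ$ is at most $-\epsilon_0/16$.

Each energy is $(1+2K)$-Lipschitz in its side inputs, in the maximum norm. For a small inverse-polynomial $\eta$, the variation of the side inputs thus adds at most $\epsilon_0/32$ to the derivative along $e$.

The Clarke directional derivative of $\Phi_0$ along $e/\lceil\sqrt D\,\rceil$ is therefore at most $-\epsilon_0/32$. This direction has norm at most one, so every element of $\bar\partial\Phi_0(x)$ has norm at least $\epsilon_0/32$. This contradicts the hypothesis. ∎

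### A.7 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Choose a rational $\gamma\in(0,1/8]$ with $(1+4\gamma)/(1-4\gamma)\le\kappa$. Apply Theorem 1 to the program of Proposition 5. Divide $g$ by $1-4\gamma$ and discard the terms that do not involve $y$. This writes $\Phi_0$ exactly in the form (2), with $I\preceq Q\preceq\kappa I$, $\|B\|\le4C$ and $\|c\|\le C$.

Fix an integer $C'\ge\max\{4C,\ 3,\ 2/\rho\}$, and put

$$\Phi(x)=\frac{\Phi_0(x/C')}{C'},\qquad\epsilon=\frac{\epsilon_0}{64\,C'^2}.$$

Then $\Phi$ satisfies Assumption 1. If $x$ is $\epsilon$-Clarke stationary for $\Phi$, Proposition 5(ii) applies at $x/C'$. It yields a violation or, by decoding the signs of $X_0$, a label valid at $N$. With Proposition 1, this proves (ii).

For (i), let the line instance be violation-free, and let $\|\hat x-x\|\le1$ for such an $x$. The output registers of the two points differ in norm by at most

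$$r_0\lceil\sqrt D\,\rceil/C'\le\rho\,r_0\sqrt D.$$

So at most $\rho^2D$ of their coordinates differ by $r_0$ or more. The signs of the output register of $\hat x$ therefore differ from $\pi(N,v)$ in at most $2\rho D$ places. The decoder returns $v$. ∎

*Proof of Corollary 1.* Each active set of the lower-level problem defines a closed polyhedron on which $\Phi$ is affine. Its inequalities have polynomial bit length. The set $\bar\partial\Phi(x)$ is the convex hull of the gradients on the full-dimensional polyhedra that contain $x$.

Let $\hat x$ be $(\delta,\epsilon)$-Goldstein stationary. By Carathéodory's theorem, it lies within $\delta$ of at most $d_x+1$ such polyhedra whose gradients have a convex combination of norm at most $\epsilon$. It satisfies their combined system of inequalities up to an error of $2^{\mathrm{poly}}\delta$.

By Farkas' lemma and Cramer's rule, an infeasible system of this bit length is violated by at least $2^{-\mathrm{poly}}$ at every point. A feasible one has Hoffman constant at most $2^{\mathrm{poly}}$. Hence, for a suitable $\delta$ of polynomial bit length, these polyhedra have a common point within distance $1$ of $\hat x$. That point is $\epsilon$-Clarke stationary, and Theorem 3(i) applies. ∎
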